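\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mlt}{\mathcal{M}}
\newcommand{\Dst}{\mathcal{D}}
\newcommand{\Sgn}{\mathcal{S}}
\newcommand{\mn}{\mathit{mn}}
\newcommand{\hg}{\mathit{hg}}
\newcommand{\shg}{\mathit{shg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bigket}[1]{\big|\,#1\,\big\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{How Far Can an Urn Be Overdrawn?\\
Sample Amplification with Signed Probabilities}
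\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobs and Stein showed that negative probabilities allow one to draw more
balls from an urn than it holds, and left open what such overdraws mean. This
paper gives them a statistical meaning and determines their reach and their
cost. An urn filled with $N$ independent samples from an unknown distribution
on $n$ colours can be overdrawn so that the result is close, in total
variation, to $K$ independent samples, as long as $K$ stays below $N+N^2/n$.
Ordinary probabilities reach only $N+\Theta(N/\sqrt n)$. The excess $N^2/n$ is
optimal up to a constant factor for all parameters. For $1\ll n\ll N$ and for
$N\ll n\ll N^2$ it is a sharp threshold, with constant exactly one. The least
total weight that a successful overdraw needs is
$\exp\Theta\big(n(K-N)^2/NK\big)$, up to a bounded factor. The signed
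hypergeometric distribution of Jacobs and Stein is the least squares solution
of this problem.
\end{abstract}

\section{Introduction}

Fill an urn with $N$ balls, whose colours are sampled independently from an
unknown distribution $\omega$ on $n$ colours. We wish to take $K$ balls from
it that look like $K$ independent samples from $\omega$. There are three
situations:
\begin{enumerate}
\item if $K\le N$, a \emph{hypergeometric} draw does this exactly;
\item if $K>N$ and we use \emph{ordinary} probabilities, the task is called
  sample amplification, and it can be done with small error for $K-N$ up to
  order $N/\sqrt n$ and no further~\cite{AGSV,AGHSV};
\item if $K>N$ and we allow \emph{signed} probabilities, we are overdrawing
  the urn, which is the subject of this paper.
\end{enumerate}

Overdraws were introduced by Jacobs and Stein~\cite{JS}. They used the dual
Bernstein basis to define a signed hypergeometric distribution $\shg[K]$ for
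every draw size $K$, building on signed versions of De Finetti's theorem
(see~\cite{KS}, and~\cite{Janson} for the size of the signed measures
involved). They prove the equation
\begin{equation}\label{eq:wish}
  \shg[K]\odot\mn[N] \;=\; \mn[K]
\end{equation}
for $K\le N$, where $\mn[N]$ takes $N$ independent samples and $\odot$ is
composition of channels. For $K>N$ they state that they have no operational
interpretation of their distribution.

We take~\eqref{eq:wish} as the specification of an overdraw. For $K>N$ no
signed channel satisfies it exactly, because the left side has degree at most
$N$ in $\omega$. This is Halmos's obstruction to unbiased
estimation~\cite{Halmos}. It does, however, hold approximately for much larger
$K$. With two colours, a hundred balls can be overdrawn to five hundred with
error below $0.02$, for every $\omega$.

Signed weights have long been used to extrapolate particular statistics to
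larger samples, such as the number of colours seen~\cite{GT,OSW}. Here the
whole sample is extrapolated. In quantum theory, signed maps are used for
virtual broadcasting and cloning~\cite{PFBC,BQY}. The closest earlier result
is the superreplication of Chiribella, Yang and Yao~\cite{CYY}, in which
postselection turns $N$ copies of a pure state from a one-parameter family
into nearly $N^2$ copies. Our construction borrows their idea of truncating
the spectrum of the target state. A related square root occurs in the
approximation of $t^K$ by polynomials of degree about $\sqrt K$~\cite{NR}. The
input here is a classical sample, and the main work lies in finding the
dependence on the number of colours and in proving matching converses.

Two numbers govern the answer:
\begin{equation}\label{eq:params}
  \rho \;=\; \frac{n\,(K-N)}{N^2}
  \qquad\text{and}\qquad
  \kappa \;=\; \frac{n\,(K-N)^2}{NK}.
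\end{equation}
The paper establishes the following.
\begin{enumerate}
\item Accurate overdrawing is possible for small $\rho$ and impossible for
  large $\rho$, uniformly in $n$, $N$ and $K$. For $1\ll n\ll N$ and for
  $N\ll n\ll N^2$ the transition is sharp and happens at $\rho=1$, that is, at
  $K=N+N^2/n$ (Theorems~\ref{thm:upper} and~\ref{thm:threshold}).
\item For small $\rho$, the least total weight $\Gamma$ of an accurate
  overdraw satisfies $1+\log\Gamma\asymp1+\kappa$
  (Theorem~\ref{thm:cost}). Bounded weight corresponds to the range
  $N/\sqrt n$ of~\cite{AGSV}.
\item The channel $\shg[K]$ is the unique least squares solution
  of~\eqref{eq:wish}, and it is accurate for $K$ up to order $N^2/(n\log N)$
  (Theorem~\ref{thm:shg}).
\end{enumerate}

\section{Multisets and signed channels}

We largely follow the notation of~\cite{JS}. Fix $n\ge2$ colours. A multiset
is a formal sum $\varphi=\sum_i\varphi(i)\ket{i}$ with natural numbers as
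multiplicities, and $\Mlt[K]$ is the set of multisets with
$\sum_i\varphi(i)=K$. The distributions on the colours form the simplex
$\Delta^n\subseteq\R^n$. For $\omega\in\Delta^n$ the multinomial distribution
is
\[
  \mn[K](\omega)=\sum_{\varphi\in\Mlt[K]}\mm_\varphi(\omega)\,\ket{\varphi},
  \qquad\text{where}\quad
  \mm_\varphi(\omega)=\frac{K!}{\varphi!}\,\omega^\varphi,\quad
  \varphi!=\prod_i\varphi(i)!,\quad
  \omega^\varphi=\prod_i\omega_i^{\varphi(i)}.
\]
The Bernstein polynomials $\mm_\varphi$, for $\varphi\in\Mlt[K]$, sum to one
and form a basis of the polynomial functions of degree at most $K$ on
$\Delta^n$.

For a finite set $A$, let $\Sgn(A)$ be the set of signed distributions, that
is, vectors $\sigma\in\R^A$ with sum one. The nonnegative ones form
$\Dst(A)$. We use the norm $\|\sigma\|_1=\sum_a|\sigma(a)|$. A \emph{signed
channel} is a map $T\colon A\to\Sgn(B)$, and it is \emph{ordinary} if it lands
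in $\Dst(B)$. It acts on vectors by $T_*\sigma=\sum_a\sigma(a)T(a)$, and
channels compose by $(T'\odot T)(a)=T'_*(T(a))$. The \emph{weight} of $T$ is
\[ \|T\|=\max_a\|T(a)\|_1 . \]
Thus $\|T_*\sigma\|_1\le\|T\|\,\|\sigma\|_1$, and $\|T\|\ge1$, with equality
exactly for ordinary channels. For $K\le N$, drawing without replacement is an
ordinary channel $\hg[K]\colon\Mlt[N]\to\Dst(\Mlt[K])$ with
$\hg[K]\odot\mn[N]=\mn[K]$.

\section{Overdraws}

From now on $K>N\ge1$ and $m=K-N$, and $\rho,\kappa$ are as
in~\eqref{eq:params}.

\begin{definition}
An \emph{overdraw} is a signed channel $T\colon\Mlt[N]\to\Sgn(\Mlt[K])$.
\begin{enumerate}
\item Its \emph{error} is
  $\err(T)=\max_{\omega\in\Delta^n}\big\|T_*\mn[N](\omega)-\mn[K](\omega)\big\|_1$.
\item $E_n(N,K)$ is the least error of an overdraw.
\item $\Gamma_n(N,K,\eps)$ is the least weight of an overdraw with error at
  most $\eps$, and is $\infty$ if there is none.
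\end{enumerate}
\end{definition}

An overdraw can be run by the usual method for simulating signed
probabilities (see \textit{e.g.}~\cite{PWB}). Given the urn $\upsilon$, choose
$\varphi$ with probability proportional to $|T(\upsilon)(\varphi)|$, and
attach to it the factor $w=\pm\|T(\upsilon)\|_1$ with the sign of
$T(\upsilon)(\varphi)$. For every statistic $f\colon\Mlt[K]\to[-1,1]$ and
every $\omega$, the mean of $w\cdot f(\varphi)$ is then within $\err(T)$ of
the mean of $f$ on a true sample of size $K$. No information is created: the
small bias is paid for by a factor $|w|$ that may be as large as $\|T\|$. An
error of $1$ means complete failure, since it is also achieved by always
reporting zero.

\begin{lemma}\label{lem:poly}
The assignment $T\mapsto T\odot\mn[N]$ is a bijection from overdraws to
polynomial maps $Q\colon\Delta^n\to\Sgn(\Mlt[K])$ of degree at most $N$.
\end{lemma}

\begin{proof}
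A vector valued polynomial of degree at most $N$ has a unique expansion
$Q=\sum_{\upsilon\in\Mlt[N]}\mm_\upsilon\,T(\upsilon)$. Since the
$\mm_\upsilon$ are independent and sum to one, the coordinates of $Q$ sum to
one if and only if those of each $T(\upsilon)$ do.
\end{proof}

\section{Overdraws from spherical harmonics}

We approximate the square root of the multinomial distribution and then square
the result. Write $\omega_i=y_i^2$ with $y$ on the unit sphere
$S^{n-1}\subseteq\R^n$. The gain is rotation symmetry, which makes the bound
the same at all $\omega$, including those near the boundary of the simplex.

We use standard facts about spherical harmonics, see~\cite{DX}. Let $G_\ell$
be the Gegenbauer polynomial of degree $\ell$ for $S^{n-1}$, normalised by
$G_\ell(1)=1$. Then $G_\ell(y\cdot y')$ is a spherical harmonic of degree
$\ell$ in each of $y$ and $y'$. Moreover $tG_0=G_1$, and for $\ell\ge1$,
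\[
  t\,G_\ell(t)=\frac{\ell+n-2}{2\ell+n-2}\,G_{\ell+1}(t)
              +\frac{\ell}{2\ell+n-2}\,G_{\ell-1}(t).
\]
Let $Y_0=0,Y_1,Y_2,\dots$ be the Markov chain on $\mathbb N$ that has these
coefficients as the probabilities of its steps up and down. By induction,
\begin{equation}\label{eq:walk}
  t^K=\sum_\ell\Pr(Y_K=\ell)\,G_\ell(t).
\end{equation}

\begin{proposition}\label{prop:trunc}
For all integers $K,L\ge1$ there is a polynomial map
$Q\colon\Delta^n\to\Dst(\Mlt[K])$ of degree at most $L$ such that, for every
$\omega$,
\[ \|Q(\omega)-\mn[K](\omega)\|_1\le2\sqrt{\Pr(Y_K>L)}. \]
If $L^2\ge36nK$, the right side is at most $3e^{-L^2/64K}$.
\end{proposition}

\begin{proof}
Define $v(y)\in\R^{\Mlt[K]}$ by $v_\varphi(y)=\sqrt{K!/\varphi!}\;y^\varphi$.
Then $v_\varphi(y)^2=\mm_\varphi(\omega)$ and
$v(y)\cdot v(y')=(y\cdot y')^K$. Let $u_\varphi$ be the orthogonal projection
of $v_\varphi$ onto the spherical harmonics of degree at most $L$. Apply this
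projection to $(y\cdot y')^K$ in one variable, or in both. In either case it
cuts off the sum~\eqref{eq:walk} at $\ell=L$. Putting $y'=y$ gives
\[ u(y)\cdot v(y)=|u(y)|^2=a,\qquad\text{where } a=\Pr(Y_K\le L)>0. \]

The projection commutes with sign changes of the coordinates, so $u_\varphi$
is even or odd in each $y_i$. Hence $u_\varphi^2$ is a polynomial of degree at
most $L$ in $\omega$, and $Q(\omega)(\varphi)=u_\varphi(y)^2/a$ is a
distribution. By Cauchy--Schwarz,
\[
  \|Q(\omega)-\mn[K](\omega)\|_1
  \le\Big|\frac{u}{\sqrt a}-v\Big|\cdot\Big|\frac{u}{\sqrt a}+v\Big|
  =\sqrt{(2-2\sqrt a)(2+2\sqrt a)}=2\sqrt{1-a}.
\]

For the last claim put $s=\sqrt{nK}$, and let $(M_j)$ be the martingale part
of $(Y_j)$. Above level $s$ the drift $(n-2)/(2\ell+n-2)$ is at most $n/2s$.
Looking at the last time $j\le K$ with $Y_j\le s$, we get
\[ Y_K\le s+1+\frac{Kn}{2s}+2\max_{j\le K}|M_j|\le3s+2\max_{j\le K}|M_j|. \]
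If $L\ge6s$, then $Y_K>L$ forces $\max_j|M_j|>L/4$. Given the past, an
increment of $M$ lies in an interval of length $2$. So the maximal
Azuma--Hoeffding inequality gives $\Pr(Y_K>L)\le2e^{-L^2/32K}$.
\end{proof}

The values of $Q$ are ordinary distributions. Negative numbers appear when $Q$
is expanded in the Bernstein basis, see Example~\ref{ex:small} in the
appendix.

\begin{theorem}\label{thm:upper}
If $\rho<1$, then
\[
  E_n(N,K)\;\le\;\frac{2\sqrt2}{1-\rho}
  \left(\frac{\sqrt n}{N}+\frac{\rho}{\sqrt n}\right)
  \;\le\;\frac{2\sqrt{2\rho}}{1-\sqrt\rho}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda(\ell)=\ell(\ell+n-2)$, which is increasing. A step from $\ell$ to
$\ell\pm1$ changes $\Lambda$ by $1\pm(2\ell+n-2)$. This change has conditional
mean $n-1$ and conditional variance $4\Lambda(\ell)$, also when $\ell=0$.
Therefore
\[
  \Ex\Lambda(Y_K)=K(n-1),\qquad
  \Var\Lambda(Y_K)=\sum_{j<K}4j(n-1)\le2nK^2 .
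\]
Further, $\Lambda(N+1)-K(n-1)=N(N+1)-(m-1)(n-1)\ge(1-\rho)N^2$. Chebyshev's
inequality gives $\Pr(Y_K>N)\le2nK^2/\big((1-\rho)^2N^4\big)$. Now use
Proposition~\ref{prop:trunc} with $L=N$, Lemma~\ref{lem:poly}, and
$K=N+\rho N^2/n$. The second inequality follows from $n/N^2\le\rho$.
\end{proof}

\section{Signed hypergeometric draws as least squares}

Let $(\dd_\upsilon)$ be the basis of the polynomials of degree at most $N$
that is dual to $(\mm_\upsilon)_{\upsilon\in\Mlt[N]}$ for the inner product
$\langle f,g\rangle=\int_{\Delta^n}fg$. The signed hypergeometric channel
of~\cite{JS} is given by
$\shg[K](\upsilon)(\varphi)=\langle\dd_\upsilon,\mm_\varphi\rangle$. We can
now say what it achieves.

\begin{theorem}\label{thm:shg}
\begin{enumerate}
\item The channel $\shg[K]$ is the unique overdraw $T$ that minimises the
  mean square Euclidean distance
  $\int_{\Delta^n}\big|T_*\mn[N](\omega)-\mn[K](\omega)\big|^2\,d\omega$.
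\item $\err(\shg[K])\le(1+D)\,E_n(N,K)$, where $D=\binom{N+n-1}{n-1}$.
\item If $2\le N<K\le N^2/(128\,n\log N)$, then $\err(\shg[K])\le6N^{-n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The map $\Pi f=\sum_\upsilon\langle\dd_\upsilon,f\rangle\,\mm_\upsilon$
  fixes the polynomials of degree at most $N$ and kills their orthogonal
  complement. So it is the orthogonal projection onto them. The coordinate
  $\varphi$ of $\shg[K]\odot\mn[N]$ is $\Pi\mm_\varphi$, and
  Lemma~\ref{lem:poly} applies.
\item The map $z\mapsto(|z_i|^2)_i$ sends the uniform probability measure on
  the unit sphere of $\mathbb C^n$ to the one on $\Delta^n$. It pulls a
  polynomial $P$ of degree at most $N$ back into the span of the
  $z^\alpha\bar z^\beta$ with $\alpha,\beta\in\Mlt[N]$. This space is
  unitarily invariant, so its reproducing kernel is constant on the diagonal.
  The constant is the dimension, which is at most $D^2$. Hence
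  $\|P\|_\infty\le D\|P\|_2$, and so $\|\Pi f\|_\infty\le D\|f\|_\infty$.
  Pairing with sign vectors gives the same bound for $\|\cdot\|_1$-valued
  $f$. Finally, $\mn[K]-\Pi\,\mn[K]=(\mathrm{id}-\Pi)(\mn[K]-Q)$ for the best
  approximation $Q$.
\item The hypothesis implies $n\le N$ and $N\ge3$, so
  $D\le(N+1)^{n-1}\le N^n$. Proposition~\ref{prop:trunc} gives
  $E_n(N,K)\le3N^{-2n}$. \qedhere
\end{enumerate}
\end{proof}

\section{Witnesses}

Lower bounds for ordinary sample amplification rest on the fact that a channel
cannot improve a statistical decision. Signed channels are not bound by this.
We use instead tests that a true sample passes, but that are orthogonal to all
polynomials of low degree.

\begin{definition}
A \emph{witness} with $b$ colours and $k$ draws consists of a probability
measure $\pi$ on $\Delta^b$ and a measurable function
$H\colon\Delta^b\times\{1,\dots,b\}^k\to[-1,1]$.
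\begin{enumerate}
\item It has \emph{order} $L$ if $\int H(\omega,x)P(\omega)\,d\pi(\omega)=0$
  for every $x$ and every polynomial $P$ of degree less than $L$.
\item It has \emph{quality} $q$ if $\Ex H(\omega,x)\ge q$, where
  $\omega\sim\pi$ and $x\sim\omega^{\otimes k}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:dual}
If there is a witness with $b\le n$ colours, $k\le K$ draws, order $L>N$ and
quality $q$, then $E_n(N,K)\ge q$.
\end{lemma}

\begin{proof}
View $\Delta^b$ as a face of $\Delta^n$. Let $R$ be the ordinary channel that
lists the balls of $\varphi\in\Mlt[K]$ in random order, keeps the first $k$,
and replaces colours above $b$ by colour $1$. On $\Delta^b$ we have
$R_*\mn[K](\omega)=\omega^{\otimes k}$. For any overdraw $T$ the map
$Q=R\odot T\odot\mn[N]$ has degree at most $N$, so
\[
  q\le\int\sum_xH(\omega,x)\big(\omega^{\otimes k}(x)-Q(\omega)(x)\big)\,d\pi
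  \le\err(T).\qedhere
\]
\end{proof}

We start with two elementary witnesses. Below, $\hat\omega$ is the empirical
distribution of the sample $x$, and square roots of vectors are taken
coordinatewise.

\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item\label{it:pairs} Throw $k$ balls uniformly and independently into $J$
  boxes, and let $Z$ count the pairs of balls that share a box. There is a
  witness with $2J$ colours, $k$ draws, order $N+1$ and quality $\Pr(Z<k-N)$.
\item\label{it:cheb} For all integers $L,k\ge1$ there is a witness with $2$
  colours, $k$ draws, order $L$ and quality $1-8L^2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Give box $a$ the two colours $(a,+1)$ and $(a,-1)$. Choose independent
  uniform signs $\sigma_a$, and let $\omega$ be uniform on the colours
  $(a,\sigma_a)$. If $x$ meets a set $S$ of more than $N$ boxes, put
  $H=\prod_{a\in S}\sigma_a\hat\sigma_a$, where $\hat\sigma_a$ is the first
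  sign that $x$ shows in box $a$. Otherwise put $H=0$. Since $\omega$ is
  affine in $\sigma$, the order is $N+1$. A true sample meets at least $k-Z$
  boxes and shows the correct signs.
\item Choose $j\in\{0,\dots,L\}$ with probabilities
  $\frac1L(\frac12,1,\dots,1,\frac12)$, and let
  $\sqrt\omega=(\cos\frac{j\pi}{2L},\sin\frac{j\pi}{2L})$. A polynomial in
  $\omega$ of degree less than $L$ is a cosine polynomial in $j\pi/L$ of
  degree less than $L$, and so is orthogonal to $(-1)^j$. Put
  $H=(-1)^{j-\hat\jmath}$, where $\hat\jmath$ indexes the candidate for
  $\sqrt\omega$ nearest to $\sqrt{\hat\omega}$. The candidates are at least
  $1/L$ apart, and
  \[
    \Ex\big|\sqrt{\hat\omega}-\sqrt\omega\big|^2
    \le\Ex\sum_{\omega_i>0}\frac{(\hat\omega_i-\omega_i)^2}{\omega_i}
    \le\frac1k .
  \]
  Hence $\Pr(\hat\jmath\ne j)\le4L^2/k$. \qedhere
\end{enumerate}
\end{proof}

The next witness is responsible for the sharp constant. It comes from a family
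of functions of modulus one on the sphere, whose integrals against a
polynomial contain no frequency above the degree of that polynomial.

\begin{proposition}\label{prop:sphere}
For each $\eta\in(0,1)$ there is a number $b$ such that, for all large $k$,
there is a witness with $b$ colours, $k$ draws, order $(1-\eta)\sqrt{bk}$ and
quality $1-\eta$.
\end{proposition}

\begin{proof}
Fix a smooth $\chi\colon\R\to[0,1]$ with support in $[1-\eta,1+\eta]$ and
$\chi(1)=1$. Write $\chi(v)=\int e^{ivs}\lambda(s)\,ds$ with $\lambda$ a
Schwartz function, and put $A=\int s^2|\lambda(s)|\,ds$. For $b\ge3$, to be
chosen later, put
\[
  \nu=\frac{b-2}{2},\qquad\beta=\sqrt{\frac{b}{4k}},\qquad
  r=e^{-\beta},\qquad\mu=\frac b\beta=2\sqrt{bk}.
\]
We use the generating function of the Gegenbauer polynomials $C^\nu_\ell$,
\[
  g_t(\theta)=\big(1-re^{i(t+\theta)}\big)^{-\nu}
              \big(1-re^{i(t-\theta)}\big)^{-\nu}
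  =\sum_{\ell\ge0}r^\ell e^{i\ell t}\,C^\nu_\ell(\cos\theta),
\]
and define
\[
  h_t=\frac{g_t}{g_{-t}},\qquad
  F(\theta)=\int h_{s/\mu}(\theta)\,\lambda(s)\,ds .
\]
Since $g_{-t}=\overline{g_t}$ and $\lambda(-s)=\overline{\lambda(s)}$, we have
$|h_t|=1$ and $F$ is real.

\emph{Orthogonality.} Fix $p\in S^{b-1}$ and let $\theta=\angle(y,p)$. Then
$C^\nu_\ell(\cos\theta)$ is a spherical harmonic of degree $\ell$ in $y$, and
is orthogonal to all polynomials of lower degree. We also have
$1/g_{-t}=\sum_{j\ge0}r^je^{-ijt}p_j(\cos\theta)$ with polynomials $p_j$ of
degree at most $j$. Both series converge absolutely and uniformly. For a
polynomial $P(y)$ of degree $d$ it follows that
\[
  \int_{S^{b-1}}P\,h_t=\sum_{\ell\le d+j}c_{\ell j}\,e^{i(\ell-j)t},
  \qquad\text{so}\qquad
  \int_{S^{b-1}}P\,F=\sum_{\ell\le d+j}c_{\ell j}\,
     \chi\Big(\frac{\ell-j}{\mu}\Big),
\]
with summable $c_{\ell j}$. The last sum vanishes when $d\le(1-\eta)\mu$.

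\emph{The shape of $F$.} We have $h_t(\theta)=e^{i\psi(t)}$, where
$\psi(t)=4\nu\sum_{j\ge1}j^{-1}r^j\sin(jt)\cos(j\theta)$. In terms of the
Poisson kernel $P_r(\theta)=\sinh\beta/(\cosh\beta-\cos\theta)$,
\[
  \psi'(t)=\nu\big(P_r(\theta+t)+P_r(\theta-t)-2\big),\qquad
  |\psi''(t)|\le\frac{4\nu r}{(1-r)^2}\le\frac{2b}{\beta^2}=\frac{2\mu^2}{b}.
\]
Put $V(\theta)=\psi'(0)/\mu=\frac{b-2}{b}\,\beta\,(P_r(\theta)-1)$. Taylor's
formula gives $|h_{s/\mu}-e^{iVs}|\le s^2/b$. Hence, for all $\theta$ and $k$,
\begin{equation}\label{eq:shape}
  \big|F(\theta)-\chi(V(\theta))\big|\le A/b .
\end{equation}
Next fix $b$ and $\theta_0\in(0,1)$. For $\theta\in[\theta_0,\pi]$ and
$|t|\le\theta_0/2$ the derivative $\psi'(t)$ is bounded independently of $k$.
So for each $s$ we have $h_{s/\mu}\to1$ uniformly on $[\theta_0,\pi]$ as
$k\to\infty$. By dominated convergence, and since $\int\lambda=\chi(0)=0$,
\begin{equation}\label{eq:far}
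  \sup_{\theta_0\le\theta\le\pi}|F(\theta)|\longrightarrow0 .
\end{equation}

\emph{The witness.} Let $\omega=(y_i^2)_i$ with $y$ uniform on $S^{b-1}$.
Given $x$, take $p=\sqrt{\hat\omega}$. Put $H=0$ if $\min_ip_i<\theta_0$, and
otherwise
\[
  H(\omega,x)=\frac1{1+2A/b}\sum_{\sigma\in\{\pm1\}^b}
  F\big(\angle(\sigma\sqrt\omega,\,p)\big),
\]
where $\sigma$ acts coordinatewise. Degrees double on passing from $\omega$ to
$y$, so $H$ has order $(1-\eta)\mu/2=(1-\eta)\sqrt{bk}$.

Suppose $\min_ip_i\ge\theta_0$. If some $\sigma_i=-1$, the angle in the sum is
at least $p_i\ge\theta_0$. By~\eqref{eq:far} these terms add up to at most
$A/b$ in absolute value, for large $k$. With~\eqref{eq:shape} we get
\[
  |H|\le1\qquad\text{and}\qquad H\ge\chi(V(\theta))-4A/b,
  \qquad\text{where }\theta=\angle\big(\sqrt\omega,\sqrt{\hat\omega}\big).
\]
For each interior $\omega$, the central limit theorem and the delta method show
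that $4k\theta^2$ converges in law to a chi-squared variable $Z_b$ with $b-1$
degrees of freedom. Since $\theta^2/\beta^2=4k\theta^2/b$, the variable
$V(\theta)$ converges in law to
\[ V_b=\frac{b-2}{b}\cdot\frac{2}{1+Z_b/b}. \]
As $b\to\infty$ we have $V_b\to1$ in probability. Choose $b$ with
$4A/b\le\eta/4$ and $\Ex\chi(V_b)\ge1-\eta/4$. Then choose $\theta_0$ with
$\Pr(\min_i\sqrt{\omega_i}<2\theta_0)\le\eta/4$. It follows that
$\liminf_k\Ex H\ge1-3\eta/4$.
\end{proof}

In this proposition $b$ is fixed. To reach arbitrary $n$ we place many
witnesses side by side. Their plain product would have exponentially small
quality, so we correct it by a polynomial of low degree. This idea is due to
Sherstov~\cite{Sherstov}. We use the following result of de
Wolf~\cite[Section~2.1]{deWolf}: a function $\{0,1\}^J\to\{0,1\}$ that is
constant on the inputs with Hamming weight between $t$ and $J-t$ can be
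uniformly approximated within $\eps\in[2^{-J},\frac13]$ by a polynomial of
degree $O\big(\sqrt{tJ}+\sqrt{J\log(1/\eps)}\big)$.

\begin{proposition}\label{prop:product}
For each $\delta\in(0,\frac13)$ there is an $\eta\in(0,\delta)$ with the
following property. Suppose there is a witness with $b$ colours, $k$ draws,
order $L$ and quality $1-\eta$. Let $J\ge1$ and $K$ satisfy
$\Pr\big(\mathrm{Bin}(K,1/J)<k\big)\le\eta$. Then there is a witness with $bJ$
colours, $K$ draws, order $(1-\delta)JL$ and quality $1-\delta$.
\end{proposition}

\begin{proof}
We first find $\tau\in(0,1)$, depending only on $\delta$, and for each $J$ a
polynomial $q\colon\{\pm1\}^J\to[-1,1]$ of degree at most $\delta J$, such that
\[
  q(\xi)\prod_a\xi_a\ge1-\delta/2
  \qquad\text{whenever $\xi$ has at most $\tau J$ entries $-1$.}
\]
Apply de Wolf's result to the function that equals $\prod_a\xi_a$ on these
inputs and $1$ elsewhere, and rescale into $[-1,1]$. The degree is
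$O\big(\sqrt\tau J+\sqrt{J\log(1/\delta)}\big)$, which is at most $\delta J$
for small $\tau$ and $J\ge J_0(\delta)$. For $J<J_0$ we take $q=1$, after
lowering $\tau$ below $1/J_0$.

Let $\Phi$ be the multilinear polynomial that agrees with $q(\xi)\prod_a\xi_a$
on $\{\pm1\}^J$. Each of its monomials contains at least $(1-\delta)J$
variables. Divide the colours into $J$ blocks of size $b$, and let
$\omega=\frac1J(\omega^1,\dots,\omega^J)$ with independent $\omega^a\sim\pi$.
Put $H_a=H(\omega^a,x^a)$, where $x^a$ lists the first $k$ draws in block $a$,
and put $H_a=0$ if there are fewer than $k$ such draws. The new test is
$H'=\Phi(H_1,\dots,H_J)$.

Take a monomial in $\omega$ of degree less than $(1-\delta)JL$ and a monomial
of $\Phi$. In at least one block that occurs in the second, the first has
degree less than $L$. Integration over that block gives zero, which proves the
claim on the order.

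We can write $H'$ as the conditional mean of $\Phi(\xi)$, for conditionally
independent signs $\xi_a$ with means $H_a$. In particular $|H'|\le1$. On a
true sample $\Ex H_a\ge(1-\eta)^2$, so $\Pr(\xi_a=-1)\le\eta$. By Markov's
inequality, more than $\tau J$ signs are negative with probability at most
$\eta/\tau$. Hence $\Ex H'\ge1-\delta/2-2\eta/\tau$, and we take
$\eta=\delta\tau/4$.
\end{proof}

\section{The overdraw threshold}

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item\label{it:const} For each $\eps\in(0,1)$ there are $c,C>0$ such that, for
  all $n\ge2$ and $K>N\ge1$,
  \[
    K\le N+c\,\frac{N^2}{n}\ \Longrightarrow\ E_n(N,K)\le\eps,
    \qquad
    K\ge N+C\,\frac{N^2}{n}\ \Longrightarrow\ E_n(N,K)>\eps .
  \]
\item Fix $\alpha>0$, and let $n\to\infty$ and $N^2/n\to\infty$. If
  $K\le N+(1-\alpha)N^2/n$, then $E_n(N,K)\to0$.
\item In the same limit, suppose that $n/N\to0$ or $n/N\to\infty$. If
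  $K\ge N+(1+\alpha)N^2/n$, then $\liminf E_n(N,K)\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds on $E_n(N,K)$ follow from Theorem~\ref{thm:upper}. For the
lower bounds we use Lemma~\ref{lem:dual}. Note that the variable $Z$ of
Lemma~\ref{lem:easy} is a sum of pairwise independent indicators, so
$\Var Z\le\Ex Z=\binom k2/J$.

\emph{Item 1.} Fix $0<\delta<\min(\frac13,1-\eps)$, and put
$J=\lfloor n/2\rfloor\ge n/3$. Suppose first that $n\ge6N/\delta$. Use
Lemma~\ref{lem:easy}\,\eqref{it:pairs} with $k=N+\min(m,N)$. Then
$\Ex Z\le6N^2/n$, so
\[ \Pr(Z\ge k-N)\le6\max(1/\rho,\,N/n)\le\delta \]
as soon as $\rho\ge6/\delta$. Thus $E_n(N,K)\ge1-\delta>\eps$.

Suppose next that $n<6N/\delta$. Take $\eta$ from
Proposition~\ref{prop:product}, and use
Lemma~\ref{lem:easy}\,\eqref{it:cheb} with
\[
  L=\lceil2N/J\rceil\le(6+6/\delta)N/n,\qquad k=\lceil8L^2/\eta\rceil .
\]
We have $K/J\ge\rho N^2/n^2$, which is at least $2k$ once $\rho$ exceeds a
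constant depending on $\delta$. Chebyshev's inequality then gives
$\Pr(\mathrm{Bin}(K,1/J)<k)\le2/k\le\eta$. Proposition~\ref{prop:product}
yields a witness of order $(1-\delta)JL>N$ and quality $1-\delta$.

\emph{Item 3, for $n/N\to\infty$.} Use Lemma~\ref{lem:easy}\,\eqref{it:pairs}
with $J=\lfloor n/2\rfloor$ and $k=N+\lceil(1+\alpha)N^2/n\rceil\le K$. Then
$k\sim N$ and $\Ex Z\sim N^2/n\to\infty$. By Chebyshev's inequality,
$\Pr(Z<k-N)\to1$.

\emph{Item 3, for $n/N\to0$.} Let $\delta\in(0,\frac13)$ satisfy
$(1-\delta)^5(1+\alpha)>1$. Take $\eta$ from Proposition~\ref{prop:product},
and then $b$ from Proposition~\ref{prop:sphere}. Put $J=\lfloor n/b\rfloor$ and
$k=\lfloor(1-\delta)K/J\rfloor$. Since $K/J\ge N^2/n^2\to\infty$, we have
$k\to\infty$ and $\Pr(\mathrm{Bin}(K,1/J)<k)\to0$. Eventually, then, there is
a witness of quality $1-\delta$ and order
\[
  (1-\delta)(1-\eta)\,J\sqrt{bk}\;\ge\;(1-o(1))\,(1-\delta)^{5/2}\sqrt{nK}
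  \;>\;N,
\]
where we use $nK\ge(1+\alpha)N^2$. Finally let $\delta\to0$.
\end{proof}

Together with Theorem~\ref{thm:shg}, this shows that for $n\le N/(256\log N)$
the signed hypergeometric channel has the largest possible reach, up to a
factor of order $\log N$.

\section{The cost of overdrawing}

We now determine how much negativity an accurate overdraw needs. Two estimates
are required, and their proofs are in Appendix~\ref{app:proofs}. In the first
we identify a vector $\sigma\in\R^{\Mlt[K]}$ with its generating polynomial
$\sum_\varphi\sigma(\varphi)s^\varphi$. The norm $\|\cdot\|_1$ is then
submultiplicative.

\begin{lemma}\label{lem:diff}
For $\omega\in\Delta^n$ put $A=\sum_i\omega_is_i$ and
$B=\sum_i\omega_is_i^2$. For all integers $l,r\ge1$,
\[ \big\|A^l(A^2-B)^r\big\|_1^2\le\big(2r(2r+n)/l^2\big)^r . \]
\end{lemma}

\begin{lemma}\label{lem:coeff}
Let $P=\sum_{\upsilon\in\Mlt[N]}a_\upsilon\mm_\upsilon$ have degree at most
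$L\le N/2$ on $\Delta^n$, and let $|P|\le1$ there. Then
$|a_\upsilon|\le\exp(Cn+2L^2/N)$ for an absolute constant $C$.
\end{lemma}

The case $r=1$ of Lemma~\ref{lem:diff} is the known bound for duplicating one
sample, see~\cite[Lemma~3.4]{FKMT}. For two colours, bounds like
Lemma~\ref{lem:coeff} occur in~\cite{VKVK}.

\begin{theorem}\label{thm:cost}
For each $\eps\in(0,1)$ there are $c,C>0$ such that, for all $n\ge2$ and
$K>N\ge1$:
\begin{enumerate}
\item $1+\log\Gamma_n(N,K,\eps)\le C(1+\kappa)$, provided that $\rho\le c$;
\item $1+\log\Gamma_n(N,K,\eps)\ge c(1+\kappa)$.
\end{enumerate}
\end{theorem}

For instance, doubling an urn takes weight $e^{\Theta(n)}$ when $n$ is large
and $n\le cN$, however many balls the urn holds. Bounded weight forces
$\kappa=O(1)$, that is, $m=O(N/\sqrt n)$. In the proofs below all constants
depend only on $\eps$.

\begin{proof}[Proof of the upper bound]
\emph{Small overdraws: $m\le\eps K/64$.} For $j\le K/2$, the polynomial
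$U_j=A^{K-2j}B^j$ describes $K-j$ independent samples of which $j$ are counted
twice. Thus $U_0=\mn[K](\omega)$. For $j\ge m$ we get $U_j$ from
$\mn[N](\omega)$ by an ordinary channel, which draws $K-j$ balls and
duplicates $j$ of them, chosen at random. We extrapolate from these values of
$j$ to $j=0$.

Put $r=\lceil1024\,nm^2/(\eps K)^2\rceil$ and $h=\lceil m/r\rceil$. If
$\rho\le\eps^2/1024$, then $r\le m$, and so $m\le rh\le2m$. We use the
classical identity
\begin{equation}\label{eq:points}
  1=z^r\sum_{i<r}c_i(1-z)^i+(1-z)^r\sum_{i<r}c_iz^i,
  \qquad c_i=\binom{r-1+i}{i},\quad\sum_{i<r}c_i\le4^r .
\end{equation}
It says that a coin of bias $z$ shows either $r$ heads first or $r$ tails
first. Substitute $z=(B/A^2)^h$ and multiply by $A^K$. The left side becomes
$U_0$.

The first term on the right becomes a combination of the $U_j$ with
$m\le j\le4m$. Its coefficients sum to one, and their absolute values sum to
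at most $8^r$. So it equals $T_*\mn[N](\omega)$ for an overdraw $T$ with
$\|T\|\le8^r$.

Factor $1-z=(1-B/A^2)\sum_{i<h}(B/A^2)^i$. The second term then becomes a
combination of the polynomials $A^{K-2j-2r}B^j(A^2-B)^r$ with
$j+r\le4m\le K/4$. The coefficients are nonnegative and sum to at most
$(4h)^r$. Lemma~\ref{lem:diff}, with $l\ge K/2$, gives
\[
  \err(T)^2\le\Big(\frac{16h^2\cdot8r(2r+n)}{K^2}\Big)^r
  \le\Big(\frac{1024\,m^2}{K^2}+\frac{512\,nm^2}{rK^2}\Big)^r
  \le\Big(\frac{\eps^2}{4}+\frac{\eps^2}{2}\Big)^r\le\eps^2 .
\]
Since $r=O(1+\kappa)$, this case is done.

\emph{Large overdraws: $m>\eps K/64$.} Now $nK=O(\rho N^2)$ and
$nK/N=O(\kappa)$. Put $L=\big\lceil8\sqrt{nK\log(3/\eps)}\,\big\rceil$, so that
$L\le N/2$ for small $\rho$. Proposition~\ref{prop:trunc} gives a map $Q$ of
degree at most $L$ within $\eps$ of $\mn[K]$. By Lemma~\ref{lem:poly} we have
$Q=T\odot\mn[N]$ for an overdraw $T$. As $\|Q(\omega)\|_1=1$, we may apply
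Lemma~\ref{lem:coeff} to the inner product of $Q$ with any sign vector. This
gives $\log\|T\|=O(n+L^2/N)=O(nK/N)=O(\kappa)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $T$ have error at most $\eps$ and weight $\gamma\ge1$. It suffices to show
$\log\gamma\ge c\kappa$ when $\kappa$ exceeds a large constant. Let $C_0$ be
the constant $C$ of Theorem~\ref{thm:threshold}\,\eqref{it:const} for the
error $\eps'=(1+\eps)/2$. In particular $\rho\le C_0$.

\emph{Large overdraws.} Suppose $K\ge2N$, so that $n\le C_0N$. We precede $T$
by a very accurate overdraw from a smaller urn. Put
\[
  L=\Big\lceil8\sqrt{N\big(n+\log\tfrac{6\gamma}{1-\eps}\big)}\,\Big\rceil .
\]
Proposition~\ref{prop:trunc} gives a map $Q$ of degree at most $L$ within
$(1-\eps)/2\gamma$ of $\mn[N]$. Then $T\odot Q$ has degree at most $L$ and is
within $\eps'$ of $\mn[K]$. By Theorem~\ref{thm:threshold} we get
$n(K-L)\le C_0L^2$, and this is trivially true if $L\ge K$. Since
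$n\le\sqrt{C_0nN}\le\sqrt{C_0}\,L$, it follows that $nK=O(L^2)$, that is,
\[ nK/N\le C_1(n+\log\gamma) \]
for a constant $C_1\ge1$. If $K\ge2C_1N$, we conclude that
$\log\gamma\ge nK/(2C_1N)\ge\kappa/2C_1$.

\emph{Small overdraws.} Suppose $K<2C_1N$. Composing with $\hg[2N]$ if
necessary, we may assume $m\le N$. This increases neither error nor weight,
and changes $\kappa$ by a bounded factor. Put $X=nm^2/N^2\ge\kappa$. Then $X$
is large, and $X\le n$ and $X\le C_0m$.

Form $J=\lfloor(n-1)/2\rfloor\ge n/4$ boxes of two colours $(a,\pm1)$, and
choose independent uniform signs $\sigma_a$. Let $\omega_\sigma$ give mass
$w=1/(J+4N)$ to each $(a,\sigma_a)$ and the remaining mass to a spare colour.
Let $W_k$ be the number of draws needed to meet $k$ boxes. It is a sum of
independent geometric variables with success probabilities $q_i=(J-i)w$, for
$0\le i<k$. Put $g=1/q_0=1+4N/J$. Then $\Ex W_k\ge kg$, and $1/q_i\le2g$ for
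$i\le J/2$.

Let $k$ be least with $\Ex W_k\ge N+m/3$, and let $k'$ be greatest with
$\Ex W_{k'}\le N+2m/3$. Then $k'\le2N/g\le\min(J/2,2N)$. For large $X$,
\[
  k'-k\ge\frac{m}{6g}-2\ge\frac{\min(m,\,mJ/N)}{30}-2\ge c_1X .
\]
Also,
\[
  \Var W_k\le\Var W_{k'}=\sum_{i<k'}\frac{(4N+i)w}{q_i^2}
  \le\frac{2N}{g}\cdot6Nw\cdot4g^2=\frac{48N^2}{J}.
\]
Chebyshev's inequality gives $\Pr(W_{k'}>K)=O(1/X)$. A geometric variable $G$
satisfies $G-1\ge0$ and $\Ex(G-1)^2\le2\Var G$. From $e^{-x}\le1-x+x^2/2$, for
$x\ge0$, we get $\Ex e^{-t(G-\Ex G)}\le e^{t^2\Var G}$ for $t\ge0$. Hence
\[
  \Pr(W_k\le N)\le\exp\Big(-\frac{(m/3)^2}{4\Var W_k}\Big)\le e^{-c_2X}.
\]

Let $\mathcal A_\sigma$ be the set of $\varphi\in\Mlt[K]$ that meet at least
$k'$ boxes and show only the signs $\sigma_a$. Under $\mn[K](\omega_\sigma)$
it has probability $\Pr(W_{k'}\le K)$. Let the urn $\upsilon$ be drawn from
$\mn[N](\omega_\sigma)$. Given $\upsilon$, the signs of the boxes that it
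misses are still independent and uniform. So if $\upsilon$ meets fewer than
$k$ boxes, each fixed $\varphi$ lies in $\mathcal A_\sigma$ with conditional
probability at most $2^{k-k'}$. Therefore
\[
  1-O(1/X)-\eps
  \;\le\;\Ex\sum_{\varphi\in\mathcal A_\sigma}|T(\upsilon)(\varphi)|
  \;\le\;\gamma\big(\Pr(W_k\le N)+2^{k-k'}\big)
  \;\le\;\gamma\big(e^{-c_2X}+2^{-c_1X}\big).
\]
For large $X$ this gives $\log\gamma\ge cX\ge c\kappa$.
\end{proof}

\section{Conclusions and further work}

An overdraw can be read as a nearly unbiased simulation of a larger sample
from a smaller one. Signed probabilities raise the number of extra balls from
$N/\sqrt n$ to $N^2/n$, at a weight that is exponential in $n(K-N)^2/NK$.
Beyond that range no amount of negativity helps.

Three points remain open. When $n$ and $N$ are comparable, we have located the
threshold only up to a constant factor: every fixed $\rho<1$ is achievable,
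but we have not shown that the constant one is optimal there. The constants in
the exponent of the cost are not determined. Finally, we have not decided
whether the signed hypergeometric channel really loses the logarithmic factor
in Theorem~\ref{thm:shg}.

\appendix

\section{Examples}

\begin{example}\label{ex:small}
Take two colours $a,b$ with probabilities $p=\cos^2\theta$ and
$q=\sin^2\theta$, and let $N=L=2$ and $K=4$. The projection in
Proposition~\ref{prop:trunc} deletes the frequency $4\theta$, and
$\Pr(Y_4\le2)=\frac78$. Listing the draws by decreasing multiplicity of $a$,
we find
\[
  Q(p,q)=\tfrac87\Big(\big(p-\tfrac18\big)^2,\ pq,\ \tfrac3{32},\ pq,\
  \big(q-\tfrac18\big)^2\Big).
\]
Expand this in the basis $p^2,2pq,q^2$. The middle coefficient is the overdraw
of the urn $1\ket a+1\ket b$:
\[
  -\tfrac18\bigket{4\ket a}+\tfrac47\bigket{3\ket a+1\ket b}
  +\tfrac3{28}\bigket{2\ket a+2\ket b}
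  +\tfrac47\bigket{1\ket a+3\ket b}-\tfrac18\bigket{4\ket b}.
\]
\end{example}

\begin{example}
For two colours, $Y_K$ is the absolute value of a simple random walk.
Hoeffding's inequality gives $E_2(N,K)\le2\sqrt2\,e^{-N^2/4K}$. In particular
$E_2(100,500)\le2\sqrt2\,e^{-5}<0.02$, as stated in the introduction.
\end{example}

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
By continuity we may assume that all $\omega_i>0$. Write
$F=A^l(A^2-B)^r=\sum_\varphi f_\varphi s^\varphi$, which is homogeneous of
degree $k=l+2r$. Change variables to $x_i=\sqrt{\omega_i}\,s_i$. By
Cauchy--Schwarz,
\[
  \|F\|_1^2\le\sum_\varphi\frac{f_\varphi^2}{\mm_\varphi(\omega)}
  =\frac1{k!}\,F(\partial_x)F .
\]
The number $F(\partial_x)F$, the squared Fischer norm, is invariant under
orthogonal changes of the variables $x$. We have $A=\sqrt\omega\cdot x$ and
$B=|x|^2$, so a rotation turns $F$ into $\pm x_1^l(x_2^2+\dots+x_n^2)^r$. In
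$n-1$ variables the Laplacian sends $|x|^{2i}$ to $2i(2i+n-3)|x|^{2i-2}$.
Hence
\[
  \|F\|_1^2\le\frac{l!}{(l+2r)!}\prod_{i=1}^r2i(2i+n-3)
  \le\Big(\frac{2r(2r+n)}{l^2}\Big)^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
We first bound $P$ at complex points, by the standard estimate behind the
extremal function of the simplex (\textit{cf.}~\cite{Baran}). Let
$w\in\mathbb C^n$ have $\sum_j|w_j|=1$ and $S=\sum_jw_j\ne0$. Choose $y$ with
$y_j^2=w_j/S$. Since $\sum_jy_j^2=1$, we can write
$y=u\cosh\tau+iv\sinh\tau$ with $u,v$ real and orthonormal, where $\tau\ge0$
and $\cosh2\tau=1/|S|$.

Evaluate $P$ at the coordinatewise square of $u\cos\theta+v\sin\theta$. This
gives a trigonometric polynomial in $\theta$ of degree at most $2L$, bounded
by $1$ on the real line. By the maximum principle its modulus at
$\theta=i\tau$ is at most $e^{2L\tau}$. With $t=1-|S|$ we obtain
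\[
  \Big|\sum_\psi a_\psi\mm_\psi(w)\Big|=|S|^N\,|P(w/S)|
  \le|S|^{N-L}\big(1+\sqrt{1-|S|^2}\big)^L
  \le e^{-Nt/2+L\sqrt{2t}}\le e^{2L^2/N-Nt/4}.
\]
By continuity the resulting bound also holds when $S=0$.

Now take $w_j=\upsilon(j)e^{i\theta_j}/N$ with independent uniform angles
$\theta_j$. Extracting the Fourier coefficient with index $\upsilon$ gives
\[
  |a_\upsilon|\,\mm_\upsilon(\upsilon/N)\le e^{2L^2/N}\,\Ex e^{-N(1-|S|)/4}.
\]
Put $I(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos\theta)/4}\,d\theta$. This
function is decreasing, and of order $x^{-1/2}$ for $x\ge1$. The law of $S$ is
invariant under rotations, so
\[
  \prod_jI(\upsilon(j))=\Ex e^{-N(1-\operatorname{Re}S)/4}
  =\Ex\Big[e^{-N(1-|S|)/4}\,I(N|S|)\Big]
  \ge I(N)\,\Ex e^{-N(1-|S|)/4}.
\]
Both $\prod_jI(\upsilon(j))/I(N)$ and, by Stirling's formula,
$\mm_\upsilon(\upsilon/N)$ are within a factor $e^{O(n)}$ of
$\big(N/\prod_{\upsilon(j)>0}\upsilon(j)\big)^{1/2}$. The bound on
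$|a_\upsilon|$ follows.
\end{proof}

\end{document}
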